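\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1:} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\begin{document}
\title{Regret in Locally Robust Policy Learning:\\ A Short Martingale Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner who learns a treatment rule from data wants to know how much welfare is lost to estimation error. \citet{T25} bounds this regret at the rate $\sqrt{VC/n}$ for Social Welfare Functions (SWFs) estimated by cross-fitted orthogonal U-statistics. I give a short proof in which one martingale computation replaces covering numbers, packing bounds and the chaining of covers. Beyond elementary probability it uses only the Sauer--Shelah lemma. The leading constant is explicit, the scores need not be bounded or symmetric, and the VC dimension may grow at any rate. The conditions on the first steps are those used in the original proof. The original statement lists only part of them, and I show by example that the rest cannot be omitted.

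\medskip\noindent\textbf{JEL Classification:} C14; C21; D63
\end{abstract}

\section{Introduction}

A program that helps some people may be useless or harmful to others, so a planner has reason to target it. When the targeting rule is estimated from a sample, it will do worse than the best rule available. The expected shortfall in welfare is the regret of the estimated rule.

Planners who care about inequality compare people with one another. Their SWFs are averages over pairs, and they often involve unknown regression functions. The main result of \citet{T25}, his Theorem 1, says that neither feature slows down learning. With orthogonal scores and cross-fitting, regret is of order $\sqrt{d/n}$, where $d$ is the VC dimension of the class of rules and $n$ is the sample size. This paper gives a simpler proof of that theorem.

Regret was proposed as a criterion for treatment choice by \citet{M04}. \citet{KT18,KT21} obtain the rate $\sqrt{d/n}$ for additive and rank-dependent SWFs. \citet{AW21} and \citet{ZAW23} allow for machine learning first steps in the additive case. The extension to pairs in \citet{T25} rests on the locally robust moments of \citet{CEINR22} and \citet{ET23}.

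The hard part of such results is to reach $\sqrt{d/n}$ without a logarithmic factor. \citet{T25} constructs a sequence of covers, bounds their sizes with the packing theorem of \citet{H95}, and chains them over three ranges of scales. The shortest alternative I know symmetrizes as in \citet{CLV08} and then quotes the entropy bound for VC classes. Written out, that route still needs three arguments on top of the Sauer--Shelah lemma: a bound on covering numbers, a maximal inequality for finite classes, and chaining \citep{D78}. Streamlined and recent treatments also go through chaining \citep{CM20,AHMW26}. Chaining has information-theoretic versions \citep{AAV18}, but the derivation of the VC rate from them in \citet{ZTL22} again starts from covering numbers.

I replace the three arguments by one. Take the rule that best fits a vector of random signs and reveal its decisions one at a time, at randomly chosen observations. By the Sauer--Shelah lemma the answers have little entropy. So they say little about the signs, and the next answer soon becomes predictable, which means that the rule is nearly known. The correlation between the signs and the rule is a sum of products of their martingale increments, and these two facts bound that sum directly.

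Both facts are known. The first is the level-one inequality of \citet{Ta96}, a close relative of the information bound of \citet{RZ16}. The second is how \citet{HKS94} control learning curves. Conditioning on random coordinates appears in \citet{H95} and \citet{RT12}. Among recent papers, \citet{Z26} studies Gaussian suprema through a Bayesian estimation problem, and \citet{Zou26} uses conditional means of the maximizer along a filtration generated by covers. What I have not found elsewhere is the pairing of the two martingales, which handles all scales at once and makes covers unnecessary. To pass from sums to U-statistics I split the pairs into matchings, a device from \citet{Ho63}, \citet{J04} and \citet{UAG05}. It treats every cross-fitting fold in the same way.

Section \ref{sec:setting} describes the problem. Section \ref{sec:guarantees} states the conditions, relates them to the original ones and gives the bounds. Appendix \ref{app:proofs} contains the complete proof. Appendix \ref{app:examples} contains counterexamples, which the proof does not use.

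\section{Policy learning with pairwise scores}
\label{sec:setting}

The setting is that of \citet[Sections 4 and 5]{T25}. The observations $Z_i=(Y_i,D_i,X_i)$, $i=1,\dots,n$, with $n\ge2$, are i.i.d.\ from a fixed law $F$. They consist of an outcome, a binary treatment and covariates. A rule is a map $\pi:\mathcal X\to\{0,1\}$, and $\pi_{ab}(x,x')=\ind(\pi(x)=a,\ \pi(x')=b)$. Write $Ph$ for the integral of $h$ under $F\times F$ and $\|\cdot\|$ for the $L_2$ norm. A \emph{kernel} is a collection $f=(f^{ab})_{a,b\in\{0,1\}}$ of four functions of a pair of observations. Define
\[
f_\pi=\sum_{a,b}f^{ab}\pi_{ab},\qquad
\sigma(f)=\Big\|\max_{a,b}f^{ab}-\min_{a,b}f^{ab}\Big\|,
\]
and note that $\sigma(f)^2\le2\sum_{a,b}\|f^{ab}\|^2$.

A SWF is specified by a function $g$ of two individuals, which may involve the regression $\gamma(D_i,X_i)=\Ex[Y_i\mid D_i,X_i]$. Put $\gamma_a=\gamma(a,\cdot)$ and $\varphi_{ab}(\gamma)=\Ex[g\mid D_i=a,X_i,D_j=b,X_j]$.

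\begin{example}[Inequality and inequality of opportunity]
The Gini SWF has $g=\min(Y_i,Y_j)$. A planner who objects only to the inequality explained by $X$ uses $g=\min(\gamma_a(X_i),\gamma_b(X_j))$ for a pair assigned to $(a,b)$. $\blacksquare$
\end{example}

The orthogonal score is the kernel
\[
\Gamma^{ab}=\psi_{ab}(\gamma,\varphi,\alpha)
=\varphi_{ab}(\gamma)+\phi^\gamma_{ab}(\gamma,\alpha^\gamma)+\phi^\varphi_{ab}(\varphi,\alpha^\varphi).
\]
The correction $\phi^\gamma_{ab}$ is a linear combination of the residuals $Y_i-\gamma(D_i,X_i)$ and $Y_j-\gamma(D_j,X_j)$. The correction $\phi^\varphi_{ab}$ is a multiple of the residual $g-\Ex[g\mid D_i,X_i,D_j,X_j]$. The coefficients are functions of $(D_i,X_i,D_j,X_j)$, given by $\alpha=(\alpha^\gamma,\alpha^\varphi)$. Welfare is $W(\pi)=P\Gamma_\pi$. Unconfoundedness and overlap give $W$ its causal meaning and play no other part below.

The set $I_0$ of all $N=\binom n2$ pairs $i<j$ is divided into a fixed number of nonrandom folds $I_1,\dots,I_L$. The estimators $(\hat\gamma_l,\hat\varphi_l,\hat\alpha_l)$ use only observations that appear in no pair of $I_l$. Let $\hat\Gamma_l=\psi(\hat\gamma_l,\hat\varphi_l,\hat\alpha_l)$ and, for $I\subset I_0$, let $\U_Ih=N^{-1}\sum_{(i,j)\in I}h(Z_i,Z_j)$. Given a class of rules $\Pi_n$, the estimated welfare and rule are
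\[
\hat W_n(\pi)=\sum_{l=1}^L\U_{I_l}\hat\Gamma_{l,\pi},\qquad
\hat\pi\in\arg\max_{\pi\in\Pi_n}\hat W_n(\pi).
\]
Regret is $\Ex[W^*_{\Pi_n}-W(\hat\pi)]$, where $W^*_{\Pi_n}=\sup_{\pi\in\Pi_n}W(\pi)$. As usual, suprema and sample-dependent rules are taken to be measurable.

\section{Statistical guarantees}
\label{sec:guarantees}

My assumptions carry letters. Numbered assumptions are those of \citet{T25}.

\subsection{Conditions on the first steps}

Replacing one nuisance parameter at a time produces the errors
\[
R_l^\gamma=\psi(\hat\gamma_l,\varphi,\alpha)-\Gamma,\qquad
R_l^\varphi=\psi(\gamma,\hat\varphi_l,\alpha)-\Gamma,\qquad
R_l^\alpha=\psi(\gamma,\varphi,\hat\alpha_l)-\Gamma.
\]
Let $R_l$ be their sum and define the interaction $\Xi_l$ by\footnote{As in \citet[Section 5]{T25}, $\gamma$ is not treated as an argument of $\phi^\varphi$, so inside $\phi^\varphi$ it stays at its true value in the three errors. Any effect of estimating it there belongs to $\Xi_l$.}
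\begin{equation}\label{eq:split}
\hat\Gamma_l=\Gamma+R_l+\Xi_l .
\end{equation}
In the original notation $\Xi_l=\hat\xi+\hat\xi^\gamma+\hat\xi^\varphi$. These terms are the interactions of $\hat\varphi_l$ with $\hat\gamma_l$, of $\hat\alpha_l^\gamma$ with $\hat\gamma_l$, and of $\hat\alpha_l^\varphi$ with $\hat\varphi_l$. The following conditions are imposed for every $l$ and $(a,b)$.

\begin{assumption}\label{as:rates}
$S_{ab}=\|\Gamma^{ab}\|^2$ is finite, and for each $\omega\in\{\gamma,\varphi,\alpha\}$ there is $\lambda_\omega>1/4$ with $\Ex\|R_l^{\omega,ab}\|^2=o(n^{-2\lambda_\omega})$.
\end{assumption}

This follows from Assumption 4 by the triangle inequality.

\begin{assumption}\label{as:orth}
There is a constant $C$ such that, for $\omega\in\{\gamma,\varphi\}$,
\[
\sup_{\pi\in\Pi_n}|P(R_l^{\omega,ab}\pi_{ab})|\le C\|\hat\omega_l-\omega\|^2
\quad\text{and}\quad
\Ex\|\hat\omega_l-\omega\|^2=o(n^{-2\lambda_\omega}).
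\]
\end{assumption}

This is Assumption 5(ii), centered at the true score as in the original proof. The printed, uncentered inequalities imply it, because at the true nuisance they force the centering term to vanish. Assumption 5 is used in the proof of the original theorem but is missing from its statement. Example \ref{ex:orth} shows that the statement is false without it.

\begin{assumption}\label{as:inter}
$\sqrt n\,\sup_{\tilde\pi}\big|\Ex[\U_{I_l}(\Xi_l^{ab}\tilde\pi_{ab})]\big|=o(1)$, where $\tilde\pi$ ranges over rules in $\Pi_n$ that may depend on the sample.
\end{assumption}

This makes Assumption 6 precise. That assumption reads $\sqrt n\,\Ex(\hat\xi^\omega\pi_{ab})=o(1)$, with no quantifier on $\pi$. The original proof uses it as a bound on $\Ex\sup_\pi|\U_{I_l}(\Xi_l^{ab}\pi_{ab})|$, which is at least the supremum in Assumption \ref{as:inter}. Examples \ref{ex:fixed} and \ref{ex:xi} show that the theorem fails if the condition is limited to nonrandom rules or if $\hat\xi$ is left out.

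No uniform convergence argument is needed to verify Assumption \ref{as:inter}, since $\Ex P|\Xi_l^{ab}|=o(n^{-1/2})$ is enough. The terms $\hat\xi^\gamma$ and $\hat\xi^\varphi$ are sums of products of two estimation errors, so the usual product rate and Cauchy--Schwarz control them. The term $\hat\xi$ is zero in every example of \citet{T25}, because there either $g$ does not involve $\gamma$ or $\varphi=g$ is known.

\subsection{Conditions on the policy class}

I require only that $d=VC(\Pi_n)$ be finite for each $n$. Assumption 7, which asks for $d<n^\beta$, is not needed. A class with $d=0$ has one rule and no regret, so let $d\ge1$. The dimension enters only through the lemma of \citet{Sa72} and \citet{Sh72}: \emph{on any $p\ge d$ points, the rules in $\Pi_n$ make at most $\sum_{s\le d}\binom ps\le(ep/d)^d$ different assignments.}

\subsection{Upper bounds}

The first lemma goes directly from a count of assignments to a Rademacher bound. Here $|\cdot|$ is the Euclidean norm and $\eps$ is uniform on $\{-1,1\}^m$.

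\begin{lemma}\label{lem:mart}
Let $\mathcal V\subset\mathbb R^m$ be finite and nonempty, and let $r_i=\max_{v\in\mathcal V}v_i-\min_{v\in\mathcal V}v_i$. Let $c_1,c_2,\ldots\ge0$. Suppose that for every $k$ and all $t_1,\dots,t_k\in\{1,\dots,m\}$, the vector $(v_{t_1},\dots,v_{t_k})$ takes at most $\exp(c_1+\dots+c_k)$ values as $v$ ranges over $\mathcal V$. Then
\[
\Ex\max_{v\in\mathcal V}\ip\eps v\le|r|\sum_{k\ge1}\frac{c_k}{\sqrt k}.
\]
\end{lemma}

The second lemma transfers this to any set of pairs. It will be applied both to the true scores and to their estimation errors.

\begin{lemma}\label{lem:pairs}
For every square-integrable kernel $f$ and every $I\subset I_0$,
\[
\Ex\sup_{\pi\in\Pi_n}\U_I(f_\pi-Pf_\pi)\le16\,\sigma(f)\sqrt{\frac d{n-1}}.
\]
\end{lemma}

Let $\lambda=\min(\lambda_\gamma,\lambda_\varphi,\lambda_\alpha)$ and $S=\max_{a,b}S_{ab}$.

\begin{theorem}\label{thm:main}
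Under Assumptions \ref{as:rates}, \ref{as:orth} and \ref{as:inter},
\begin{equation}\label{eq:explicit}
\Ex[W^*_{\Pi_n}-W(\hat\pi)]\le16\big(\sigma(\Gamma)+o(n^{-\lambda})\big)\sqrt{\frac{VC(\Pi_n)}{n-1}}+o(n^{-1/2}).
\end{equation}
In particular,
\begin{equation}\label{eq:original}
\Ex[W^*_{\Pi_n}-W(\hat\pi)]=\mathcal O\left(\sqrt{\frac{S\cdot(2VC(\Pi_n)-1)}{\lfloor n/2\rfloor}}\right).
\end{equation}
\end{theorem}

Equation \eqref{eq:original} is the conclusion of Theorem 1 in \citet{T25}, where the index of $S_{ab}$ is left free. Since $F$ is fixed, any positive $S_{ab}$ can replace $S$.

\section{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proofs of the bounds}
\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:mart}]
The case $r=0$ is trivial, so rescale to $|r|=1$. Let $V=V(\eps)$ be a maximizer. Draw $T_1,T_2,\dots$ i.i.d., independently of $\eps$, with $\Pr(T_k=i)=r_i^2$. Let $\mathcal F_k$ be generated by $(T_j,V_{T_j})_{j\le k}$, and write $\Ex_k=\Ex[\,\cdot\mid\mathcal F_k]$, with $\Ex_0=\Ex$. With $H$ denoting Shannon entropy in natural logarithms, put
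\[
h_k=H(V_{T_k}\mid\mathcal F_{k-1},T_k)=\sum_ir_i^2\,H(V_i\mid\mathcal F_{k-1}).
\]
Entropy is at most the logarithm of the number of values, so the chain rule gives
\begin{equation}\label{eq:entropy}
\sum_{j\le k}h_j=H(V_{T_1},\dots,V_{T_k}\mid T_1,\dots,T_k)\le\sum_{j\le k}c_j .
\end{equation}
I use this to control the increments $x_k=\Ex|\Ex_k\eps-\Ex_{k-1}\eps|^2$ and $y_k=\Ex|\Ex_kV-\Ex_{k-1}V|^2$.

\emph{The signs are learned slowly.} If $\Pr(B)>0$ and $u=\Ex[\eps\mid B]$, then Jensen's inequality and $\cosh s\le e^{s^2/2}$ give
\[
e^{|u|^2}\le\Ex[e^{\ip u\eps}\mid B]\le e^{|u|^2/2}/\Pr(B),
\]
so $|u|^2\le2\log(1/\Pr(B))$. Fix $T_1,\dots,T_k$, apply this to each level set $B$ of $(V_{T_1},\dots,V_{T_k})$, and average. Since martingale increments are orthogonal,
\begin{equation}\label{eq:signs}
\sum_{j\le k}x_j=\Ex|\Ex_k\eps|^2\le2\sum_{j\le k}h_j .
\end{equation}

\emph{The maximizer is learned quickly.} Suppose a variable takes distinct values with probabilities $q_s$ in an interval of length $\rho$. Its variance is half its mean squared distance from an independent copy, hence at most $\frac{\rho^2}2\sum_sq_s(1-q_s)\le\frac{\rho^2}2\sum_sq_s\log(1/q_s)$. Applying this to each $V_i$ given $\mathcal F_{k-1}$ yields
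\begin{equation}\label{eq:maximizer}
\sum_{j\ge k}y_j\le\Ex|V-\Ex_{k-1}V|^2\le h_k/2 .
\end{equation}

\emph{Pairing the increments.} Let $K=\sum_kc_k/\sqrt k$. For any nonnegative sequence $z$,
\[
\sum_k\frac{z_k}{\sqrt k}=\sum_k\Big(\frac1{\sqrt k}-\frac1{\sqrt{k+1}}\Big)\sum_{j\le k}z_j ,
\]
which is increasing in the partial sums of $z$. So \eqref{eq:entropy}--\eqref{eq:maximizer} and $\sqrt j\le\sum_{k\le j}1/\sqrt k$ give
\[
\sum_k\frac{x_k}{\sqrt k}\le2K,\qquad
\sum_j\sqrt j\,y_j\le\sum_k\frac1{\sqrt k}\sum_{j\ge k}y_j\le\sum_k\frac{h_k}{2\sqrt k}\le\frac K2 .
\]
Almost surely every nonconstant coordinate is eventually drawn, so $\Ex_kV\to V$ boundedly. Using $\Ex_0\eps=0$, the orthogonality of increments at different steps, and Cauchy--Schwarz twice,
\[
\Ex\ip\eps V=\lim_k\Ex\ip{\Ex_k\eps}{\Ex_kV}\le\sum_k\sqrt{x_ky_k}\le\sqrt{2K\cdot K/2}=K .
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pairs}]
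First take a matching, that is, $m$ pairs of which no two share an index. The corresponding pairs of observations $U_1,\dots,U_m$ are i.i.d.\ with law $F\times F$. Let $U_1',\dots,U_m'$ be an independent copy. By Jensen's inequality and the exchangeability of $U_i$ and $U_i'$,
\begin{align*}
\Ex\sup_\pi\sum_i\big(f_\pi(U_i)-Pf_\pi\big)
&\le\Ex\sup_\pi\sum_i\eps_i\big(f_\pi(U_i)-f_\pi(U_i')\big)\\
&\le2\,\Ex\sup_\pi\sum_i\eps_if_\pi(U_i).
\end{align*}
Condition on the $U_i$ and let $\mathcal V=\{(f_\pi(U_i))_{i\le m}:\pi\in\Pi_n\}$. Any $k$ coordinates are determined by the values of $\pi$ at $2k$ points. They therefore take at most $2^{2k}$ joint values, and at most $(2ek/d)^d$ when $2k\ge d$. In either case the logarithm of the count is at most $\int_0^k\min(2,d/t)\,\mathrm dt$. So Lemma \ref{lem:mart} applies with $c_k=\int_{k-1}^k\min(2,d/t)\,\mathrm dt$, and
\[
\sum_k\frac{c_k}{\sqrt k}\le\int_0^\infty\frac{\min(2,d/t)}{\sqrt t}\,\mathrm dt=4\sqrt{2d}.
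\]
Also $r_i\le\max_{a,b}f^{ab}(U_i)-\min_{a,b}f^{ab}(U_i)$, so $\Ex|r|\le\sigma(f)\sqrt m$. The expected supremum over a matching is thus at most $8\sigma(f)\sqrt{2dm}$.

Now sort the pairs $(i,j)\in I$ by the value of $i+j$ modulo $n$. This gives $n$ matchings, because the residue and one index determine the other index. Their sizes satisfy $\sum_s\sqrt{m_s}\le\sqrt{n|I|}\le\sqrt{nN}$. Adding the bounds and dividing by $N$ gives $8\sigma(f)\sqrt{2dn/N}=16\sigma(f)\sqrt{d/(n-1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:split}, $\hat W_n-W=\Delta_1+\Delta_2+\Delta_3$, where
\begin{gather*}
\Delta_1(\pi)=\U_{I_0}(\Gamma_\pi-P\Gamma_\pi)+\sum_{l=1}^L\U_{I_l}(R_{l,\pi}-PR_{l,\pi}),\\
\Delta_2(\pi)=\sum_{l=1}^L\frac{|I_l|}N\,PR_{l,\pi},\qquad
\Delta_3(\pi)=\sum_{l=1}^L\U_{I_l}\Xi_{l,\pi}.
\end{gather*}
Fix $\pi\in\Pi_n$. Since $\hat W_n(\hat\pi)\ge\hat W_n(\pi)$,
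\[
\Ex[W(\pi)-W(\hat\pi)]\le\sum_{q=1}^3\Ex[\Delta_q(\hat\pi)-\Delta_q(\pi)].
\]
Given the observations used to train fold $l$, the kernel $R_l$ is fixed and the observations in $I_l$ are still i.i.d.\ with law $F$. Hence $\Ex\Delta_1(\pi)=0$, and Lemma \ref{lem:pairs} gives
\[
\Ex\Delta_1(\hat\pi)\le16\Big(\sigma(\Gamma)+\sum_{l=1}^L\Ex\sigma(R_l)\Big)\sqrt{\frac d{n-1}}.
\]
Here $\Ex\sigma(R_l)=o(n^{-\lambda})$ by Assumption \ref{as:rates}.

Next, $PR^\alpha_{l,\pi}=0$ for every rule. Indeed, $R^\alpha_{l,\pi}$ is a combination of residuals with mean zero given $(D_i,X_i,D_j,X_j)$, and its coefficients are functions of those variables. Assumption \ref{as:orth} covers the other two parts of $R_l$, so $\Ex\sup_{\Pi_n}|\Delta_2|=o(n^{-2\lambda})=o(n^{-1/2})$.

Finally, $\Ex\Delta_3(\hat\pi)$ and $\Ex\Delta_3(\pi)$ are $o(n^{-1/2})$ by Assumption \ref{as:inter}. None of these bounds depends on $\pi$, so taking the supremum proves \eqref{eq:explicit}.

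If $S>0$, then \eqref{eq:original} follows from $\sigma(\Gamma)^2\le8S$, $1\le d\le2d-1$ and $n-1\ge\lfloor n/2\rfloor$. If $S=0$, then $W$ is identically zero and so is regret.
\end{proof}

The same proof gives \eqref{eq:original} under two variants of Assumption \ref{as:inter}. First, $\mathcal O(1)$ may replace $o(1)$ there. Second, one may assume instead that $\Ex\sup_\pi|P(\Xi_l^{ab}\pi_{ab})|=\mathcal O(n^{-1/2})$ and $\Ex\|\Xi_l^{ab}\|^2=\mathcal O(1)$. In that case use $R_l+\Xi_l$ in place of $R_l$ in $\Delta_1$ and $\Delta_2$, and drop $\Delta_3$.

\subsection{The role of the first-step conditions}
\label{app:examples}

The three examples share one model. Let $X$ be uniform on $[-1,1]$, let $D$ be an independent fair coin, and let $Y=DX$. Then $\gamma_1(x)=x$ and $\gamma_0=0$. Take $g=u(\gamma_a(X_i))$ with $u(t)=t|t|$. All true residuals vanish, and $\phi^\gamma_{ab}=\alpha^\gamma_a\cdot(Y_i-\gamma(D_i,X_i))$ with $\alpha_a^\gamma=4|\gamma_a(X_i)|\ind(D_i=a)$.

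Let $\Pi_n=\{0,\pi_n\}$ with $\pi_n(x)=\ind(x>t_n)$. Then $d=1$, $W(0)=0$ and $W(\pi_n)=(1-|t_n|^3)/6$. The estimator $\hat W_n$ is an average over $i$ with weights $w_i=(n-i)/N\le2/n$. Nuisance estimators that are not mentioned equal the truth. In each example Assumptions 4 and 7 hold with all $\lambda_\omega=0.3$ and $\beta=0.1$, and yet \eqref{eq:original} fails.

\begin{example}[Without Assumption 5]\label{ex:orth}
Take $t_n=-1+n^{-1/3}$ and $\hat\gamma_0=n^{-1/6}$. The only change in the scores is that $\Gamma^{0b}$ rises by $n^{-1/3}$. All interactions vanish, so Assumption 6 holds under any reading. We have $W(\pi_n)\sim n^{-1/3}/2$, while $\hat W_n(\pi_n)-\hat W_n(0)$ has mean $\sim-n^{-1/3}/2$ and variance $\mathcal O(1/n)$. So $\Pr(\hat\pi=0)\to1$ and regret is $\sim n^{-1/3}/2$. $\blacksquare$
\end{example}

In the other two examples $t_n=0$ and $\hat\gamma=\gamma+1/n$. Assumption \ref{as:orth} then holds, because $u'$ is Lipschitz.

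\begin{example}[Assumption 6 for nonrandom rules only]\label{ex:fixed}
Take $\hat\alpha_0^\gamma=n^2(2D_i-1)$. The only nonzero interaction is $\hat\xi^\gamma=-n(2D_i-1)\ind(a=0)$, and $\Ex(\hat\xi^\gamma\pi_{ab})=0$ for every nonrandom rule. However,
\[
\hat W_n(\pi_n)-\hat W_n(0)=n\sum_iw_i(2D_i-1)\ind(X_i>0)+\mathcal O(1).
\]
By the central limit theorem this is negative with probability tending to $1/2$. Regret tends to $1/12$. $\blacksquare$
\end{example}

\begin{example}[Assumption 6 without $\hat\xi$]\label{ex:xi}
Take $\hat\alpha^\varphi=0$ and $\hat\varphi_{0b}(\tilde\gamma)=\varphi_{0b}(\tilde\gamma)+n\tilde\gamma_0(X_i)$, which agrees with $\varphi_{0b}$ at the true $\gamma$. Then $\hat\xi^\gamma=\hat\xi^\varphi=0$, but $\hat\xi=\ind(a=0)$. So $\hat W_n(\pi_n)-\hat W_n(0)\to1/6-1/2$ in probability, and regret tends to $1/6$. $\blacksquare$
\end{example}

\end{document}
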